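\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cY}{\mathcal Y}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}

\title{The threshold as an inverse temperature in $l_1$-minimization with repeated noisy measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the differential equation of Moscoso, Novikov, Papanicolaou and Ryzhik for $l_1$-minimization, and its discretization GeLMA, when the data carry fresh noise at every instant. Without noise, the recovered signal does not depend on the threshold $\tau$. With noise of strength $\sigma$, we show that $2\tau/\sigma^2$ acts as an inverse temperature. As $\sigma/\tau\to0$, the stationary law of the rescaled multiplier approaches an explicit Gibbs measure on the dual polytope, uniformly in the data. For the differential equation the Gibbs potential contains a logarithmic barrier, created by the noise, whose weights are the squared column norms. For GeLMA with a fixed step the barrier is absent, and the multiplier of a fixed signal becomes uniformly distributed over its dual certificates. In both cases we compute the leading bias of the time-averaged image.
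\end{abstract}

\section{Introduction}

Let $A\in\R^{m\times n}$ have rank $m$ and nonzero columns $a_1,\dots,a_n$. We are concerned with the problem
\begin{equation}\label{bp}
\min\|x\|_{l_1}\quad\hbox{subject to } Ax=y .
\end{equation}
Moscoso, Novikov, Papanicolaou and Ryzhik \cite{MNPR} solve it by following the system
\begin{equation}\label{ode}
\dot x=-\tau\xi+A^*(z+y-Ax),\qquad \dot z=y-Ax,\qquad \xi\in\partial\|x\|_{l_1},
\end{equation}
or its discretization by soft thresholding, which they call GeLMA. They prove that when (\ref{bp}) has a unique minimizer, $x(t)$ converges to it for every $\tau>0$. They also observe that noisy images improve as $\tau$ grows, and leave the analysis of noise open. If the noise is drawn once, the dependence on $\tau$ can only be transient, since their theorem applies to the perturbed data as well.

An active array, however, can illuminate the same scene many times. Suppose that every iteration uses a new measurement, with independent noise. The trajectory then never settles. We ask what its statistics are, and whether they depend on $\tau$.

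The answer is explicit when the noise strength $\sigma$ is small compared to $\tau$. Set $\beta=2\tau/\sigma^2$. For the differential equation, the stationary law of $\lambda=z/\tau$ approaches the measure with density proportional to
\begin{equation}\label{intro}
e^{\beta\langle y,\lambda\rangle}\prod_{j=1}^n\big(1-\langle a_j,\lambda\rangle^2\big)^{\|a_j\|^2}
\end{equation}
on the polytope $\|A^*\lambda\|_{l_\infty}\le1$. Here $\|\cdot\|$ is the Euclidean norm. The mode of (\ref{intro}) lies on the central path of a weighted logarithmic barrier method for the dual of (\ref{bp}), although (\ref{ode}) contains no barrier. The time average of $x$ is, up to $o(1/\beta)$, the mean under (\ref{intro}) of the primal estimate of that method. For GeLMA with a fixed step the product in (\ref{intro}) disappears, and the bias of the averaged image is given by the facet areas of the polytope of dual certificates.

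GeLMA is a variant of the primal-dual method of \cite{CP}. Such methods have been analyzed for fixed noisy or inconsistent data in \cite{Mal,MMRV}. For exact data, their limit can be a degenerate solution \cite{LY}, although the active set is still identified \cite{LLG}. Fresh noise is considered in \cite{TMT}, where an adaptive Bregman--Kaczmarz method is designed to remove it, and in \cite{LCXX}, where sampled inequality constraints bias the mean vector field. Noise is added deliberately, in order to sample a prescribed posterior, in the primal-dual and dual Langevin methods of \cite{BEKW,Dual}. The density $e^{\beta\langle y,\lambda\rangle}$ on a convex body can be sampled by the projected Langevin method \cite{BEL}, and its mean traces the central path of the entropic barrier \cite{AH,BE}. In our setting nothing is projected or designed to sample, and the dynamics is degenerate and not reversible. To our knowledge, its limiting stationary law has not been identified before.

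The proof borrows three ideas. We pass to the limit in the stationary equations, as in heavy traffic theory \cite{HW,BDM}. The small components of $x$ are treated as Brownian motions with dry friction \cite{dG}. The limit is identified by the transport inequality of \cite{CE}.

Section~\ref{sec:main} states the results, and Section~\ref{sec:imaging} interprets them for imaging. The limit theorems are reduced to four lemmas in Section~\ref{sec:proof}, and these are proved in Section~\ref{sec:lemmas}. Section~\ref{sec:erg}, which does not depend on those lemmas, establishes ergodicity. Section~\ref{sec:concl} lists what remains open.

\section{Formulation and main results}\label{sec:main}

\subsection{The dual polytope}

Write $p_j(\lambda)=\langle a_j,\lambda\rangle$. The dual of (\ref{bp}) is to maximize $\langle y,\lambda\rangle$ over the compact polytope
\[
P=\{\lambda\in\R^m:\ |p_j(\lambda)|\le1\hbox{ for all }j\}.
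\]
Let $\cY$ be the set of all $y$ for which (\ref{bp}) has a unique minimizer. We use the following criterion \cite{ZYC}. A vector $\bar x$ with support $S$ and signs $s_j$ is the unique minimizer for $y=A\bar x$ if and only if the columns $a_j$, $j\in S$, are independent, and there is a $\lambda^*$ with
\begin{equation}\label{strict}
p_j(\lambda^*)=s_j\ \hbox{ for }j\in S,\qquad |p_j(\lambda^*)|<1\ \hbox{ for }j\notin S.
\end{equation}
The dual certificates of $\bar x$ form the face
\[
\cC=\{\lambda\in P:\ p_j(\lambda)=s_j\hbox{ for }j\in S\}.
\]
It has dimension $d=m-|S|$ and is parallel to the subspace $H=\{a_j:j\in S\}^\perp$. Let $\Pi$ be the orthogonal projection onto $H$. For $j\notin S$ put $F_j^\pm=\cC\cap\{p_j=\pm1\}$. We write $|\cC|$ for the $d$-dimensional volume of $\cC$, and $|F_j^\pm|$ for the $(d-1)$-dimensional one. We say that $\cC$ has \emph{distinct facets} if no facet occurs twice among the sets $F_j^\pm$.

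\subsection{The dynamics with noisy data}

Replacing $y$ in (\ref{ode}) by $y+\sigma\dot W$, where $W$ is a standard Brownian motion in $\R^m$ and $\sigma>0$, gives the \emph{flow}
\begin{equation}\label{flow}
dx=-\tau\xi\,dt+A^*(z\,dt+dz),\qquad dz=(y-Ax)\,dt+\sigma\,dW,\qquad \xi\in\partial\|x\|_{l_1}.
\end{equation}
Its discretization with step $h$ is GeLMA with data $y_k=y+\sigma h^{-1/2}\omega_k$, where the $\omega_k$ are independent standard Gaussian vectors:
\begin{equation}\label{scheme}
x_{k+1}=\eta_{\tau h}\big(x_k+hA^*(z_k+y_k-Ax_k)\big),\qquad z_{k+1}=z_k+h(y_k-Ax_k).
\end{equation}
Here $\eta_a(t)=\sgn(t)(|t|-a)^+$ acts on each component. It subtracts $\tau h\xi_{k+1}$ from its argument, with $\xi_{k+1}\in\partial\|x_{k+1}\|_{l_1}$. We call (\ref{scheme}) the \emph{scheme}. Its step is fixed throughout and satisfies
\[
0<h<1/2,\qquad h\|A\|^2\le1 .
\]
The two parameters that matter are
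\[
\beta=\frac{2\tau}{\sigma^2},\qquad \delta=\frac{\sigma^2}{2\tau^2}.
\]

\begin{thm}\label{thm-erg}
For all $y$, $\tau$ and $\sigma$, the flow and the scheme each have a unique invariant law, with finite moments of all orders. From any initial data, time averages of Lipschitz functions of $(x,z)$ converge almost surely to their expectations $\E$ under this law. We have
\begin{equation}\label{feas}
A\,\E x=y,\qquad \|A^*\E z\|_{l_\infty}<\tau .
\end{equation}
For the flow, with $\|A\|_F^2=\sum_j\|a_j\|^2$,
\begin{equation}\label{gap}
\E\|x\|_{l_1}-\langle y,\E z/\tau\rangle+\frac1\tau\,\E\|y-Ax\|^2=\frac{m+\|A\|_F^2}{\beta}.
\end{equation}
\end{thm}

Thus the averages of the flow are a primal feasible point and a strictly feasible dual point, with duality gap at most $(m+\|A\|_F^2)/\beta$. This is how a barrier method with parameter $1/\beta$ behaves. The next theorem identifies the barrier.

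\subsection{The Gibbs measures}

We set
\[
\alpha_j=\|a_j\|^2\ \hbox{ for the flow},\qquad \alpha_j=0\ \hbox{ for the scheme},
\]
and define the probability measure
\begin{equation}\label{gibbs}
\Gamma_{\beta y}(d\lambda)=\frac1Z\,e^{\beta\langle y,\lambda\rangle}\prod_{j=1}^n(1-p_j(\lambda)^2)^{\alpha_j}\,{\bf 1}_P(\lambda)\,d\lambda .
\end{equation}
For the flow we also define the vector $x^\beta(y)$ by
\begin{equation}\label{xbeta}
x^\beta_j(y)=\frac1\beta\int\frac{2\alpha_jp_j}{1-p_j^2}\,d\Gamma_{\beta y}.
\end{equation}
In that case the density in (\ref{gibbs}) vanishes on $\partial P$. Its gradient therefore integrates to zero, which says that $Ax^\beta(y)=y$. Let $\mathcal W_1$ be the Kantorovich distance. The following theorem is our main result.

\begin{thm}\label{thm-main}
For both the flow and the scheme, the stationary law of $z/\tau$ satisfies
\begin{equation}\label{main1}
\sup_{y\in\cY}\ \mathcal W_1\big({\rm Law}(z/\tau),\Gamma_{\beta y}\big)\to0\quad\hbox{as }\sigma/\tau\to0 .
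\end{equation}
For the flow we have, in addition,
\begin{equation}\label{main2}
\sup_{y\in\cY}\ \beta\,\|\E x-x^\beta(y)\|\to0\quad\hbox{as }\sigma/\tau\to0 .
\end{equation}
\end{thm}

No relation between the signal and the noise is assumed. The components of the minimizer may be far above the level $1/\beta$, far below it, or spread over many scales.

\subsection{A fixed signal}

Given a face $\cC$ as above and $\theta\in\R^m$, let $\pi_\theta$ be the probability measure on $\cC$ whose density $\rho_\theta$ is proportional to
\[
e^{\langle\theta,\lambda\rangle}\prod_{j\notin S}(1-p_j(\lambda)^2)^{\alpha_j}.
\]
For the scheme, $\pi_0$ is the uniform distribution. When $d=0$, $\pi_\theta$ is a point mass.

\begin{thm}\label{thm-fixed}
Fix $y\in\cY$, with minimizer $\bar x$, and let $\sigma/\tau\to0$ and $\beta\to\infty$. Then the stationary law of $z/\tau$ converges to $\pi_0$ in $\mathcal W_1$. For the flow,
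\begin{equation}\label{bias}
\E x=\bar x+\frac g\beta+o\Big(\frac1\beta\Big),
\end{equation}
where $g$ is the unique vector in $\ker A$ with
\begin{equation}\label{gflow}
g_j=\int_\cC\frac{2\|a_j\|^2p_j}{1-p_j^2}\,d\pi_0,\qquad j\notin S.
\end{equation}
For the scheme, if $\cC$ has distinct facets, (\ref{bias}) holds with (\ref{gflow}) replaced by
\begin{equation}\label{gscheme}
g_j=\frac{|F_j^+|-|F_j^-|}{\|\Pi a_j\|\,|\cC|},\qquad j\notin S,
\end{equation}
where $g_j=0$ if $\Pi a_j=0$.
\end{thm}

This covers both small noise at a fixed threshold and a large threshold at a fixed noise level.

\section{Application to array imaging}\label{sec:imaging}

In \cite{MNPR} the vector $x$ holds the reflectivities on a grid, and $a_j$ is the array response of a unit scatterer at the $j$th grid point. We separate real and imaginary parts and use one illumination per iteration. A nonzero component outside $S$ is a ghost scatterer.

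\subsection{The averaged image}

By (\ref{feas}), the averaged image fits the noiseless data exactly, so its error lies in $\ker A$. By Theorem~\ref{thm-fixed} the error is $\sigma^2g/(2\tau)$ to leading order. A large threshold therefore gives a lasting improvement. As for stochastic gradient descent \cite{DDB}, the leading error can be removed by extrapolation: twice the average at threshold $2\tau$, minus the average at $\tau$, equals $\bar x+o(1/\tau)$.

Let $\gamma=1-\max_{j\notin S}|p_j(\lambda^*)|$. For the flow, (\ref{gap}) and weak duality give, at every noise level,
\[
\gamma\sum_{j\notin S}\E|x_j|\le\E\|x\|_{l_1}-\|\bar x\|_{l_1}\le\frac{m+\|A\|_F^2}{\beta}.
\]
For the scheme, decompose $\cC$ into pyramids with apex $\lambda^*$. Then (\ref{gscheme}) gives
\[
\gamma\sum_{j\notin S}|g_j|\le m-|S|.
\]
A grid point contributes to (\ref{gscheme}) only if it defines a facet of $\cC$.

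The averaged multiplier is also informative. For the scheme, $\E z/\tau$ tends to the centroid of $\cC$. A nonnegative affine function on a $d$-dimensional convex body is at least $1/(d+1)$ times its maximum at the centroid. So the limit is a strict certificate, and each of its margins $1\mp p_j$ is within a factor $d+1$ of the best possible.

\subsection{An example}

Take $a_1=(1,0)$, $a_2=(0,1)$, $a_3=(3/5,4/5)$ and $y=a_1$. Then
\[
\cC=\{(1,t):-1\le t\le1/2\}.
\]
For the scheme, $t$ is uniformly distributed in the limit. For the flow, its density is proportional to $(1-t^2)(1-2t)(2+t)$. Formulas (\ref{gscheme}) and (\ref{gflow}) give, respectively,
\[
g=\frac56\Big(-\frac35,-\frac45,1\Big)\qquad\hbox{and}\qquad g=\frac{125}{83}\Big(-\frac35,-\frac45,1\Big).
\]
The first value holds for every admissible step $h$. Letting $h\to0$ after $\tau\to\infty$ therefore does not reproduce the bias of the differential equation.

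\section{Proof of Theorems~\ref{thm-main} and~\ref{thm-fixed}}\label{sec:proof}

\subsection{Outline of the proof}

Dividing $x$, $z$, $y$ and $\sigma$ by $\tau$, we may assume that $\tau=1$. Then $\sigma^2=2\delta$ and $\beta=1/\delta$.

The following informal picture motivates the proof. The multiplier $z$ moves slowly. If it is frozen inside $P$, a small component $x_j$ of the flow is a Brownian motion of variance $2\delta\|a_j\|^2$, with drift $p_j(z)-\sgn x_j$. Its stationary law is a two-sided exponential with mean $2\delta\|a_j\|^2p_j/(1-p_j^2)$. Inserting this mean into the equation for $z$ produces the gradient of a logarithmic barrier. In the scheme, the thresholding absorbs the small kicks, and $x_j$ wakes up only near $p_j=\pm1$, where it reflects $z$. The lemmas below replace this picture by estimates that remain valid at the edges of the polytope.

We call a sequence of problems with $\delta\to0$ \emph{admissible} if
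\[
y=A\bar x+\delta\theta_\delta,\qquad \theta_\delta\to\theta,
\]
where $\bar x$ may depend on $\delta$ but has a fixed support $S$ and fixed signs, satisfies the uniqueness criterion, and has $|\bar x_j|/\delta\to\infty$ for $j\in S$. The set $S$ may be empty. Constants $C,c>0$ may depend on the sequence but not on $\delta$.

Put $q=x-\bar x$. Let $\zeta=z$ for the flow and $\zeta=z-hAq$ for the scheme. Define
\[
U=\tfrac12\|q\|^2+\tfrac12\dist(\zeta,\cC)^2,\qquad
V=\tfrac12\|q\|^2+\tfrac12\|\zeta-\lambda^*\|^2,\qquad
\cD=\|Aq\|^2+\sum_{j\notin S}|x_j| .
\]
We have $U\le V$. Since the columns in $S$ are independent,
\begin{equation}\label{qD}
\|q\|\le C(\cD+\sqrt\cD).
\end{equation}

\begin{lemma}\label{lem-energy}
Along an admissible sequence, all moments of $V$ are bounded, and
\[
\E U\to0,\qquad \E\cD\le C\delta,\qquad \E[U^2\cD]=o(\delta).
\]
\end{lemma}

For every $\epsilon>0$ we have $\sqrt U+U\le\epsilon+C_\epsilon U^2$. Hence
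\begin{equation}\label{small}
\E\big[|x_j|(\sqrt U+U)\big]=o(\delta),\qquad j\notin S .
\end{equation}
Also, $\dist(z,\cC)\le C\sqrt U$. After passing to a subsequence, we may therefore define a probability measure $\mu$ and finite nonnegative measures $M_j^\pm$, $j\notin S$, all carried by $\cC$, by
\begin{equation}\label{limits}
\int\phi\,d\mu=\lim\E\phi(z),\qquad \int\phi\,dM_j^\pm=\lim\frac1\delta\,\E[x_j^\pm\phi(z)]
\end{equation}
for bounded continuous $\phi$. Here $x_j^\pm$ are the positive and negative parts of $x_j$.

From now on we identify $\cC$ with $\cC-\lambda^*\subset H$ when differentiating, and $\nabla$, $\Delta$ act within $H$ on functions defined there.

\begin{lemma}\label{lem-rel}
For $j\notin S$, and for every smooth function $\psi$ on $H$,
\begin{gather}
(1\mp p_j)\,M_j^\pm=\frac{\alpha_j}2(1\pm p_j)\,\mu,\label{R1}\\
\int(\Delta\psi+\langle\theta,\nabla\psi\rangle)\,d\mu=\sum_{j\notin S}\int\langle a_j,\nabla\psi\rangle\,d(M_j^+-M_j^-).\label{R2}
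\end{gather}
\end{lemma}

These relations, together with positivity, determine the limit.

\begin{lemma}\label{lem-id}
Relations (\ref{R1}) and (\ref{R2}) imply that $\mu=\pi_\theta$. For the flow,
\begin{equation}\label{mflow}
M_j^+(\cC)-M_j^-(\cC)=\int\frac{2\alpha_jp_j}{1-p_j^2}\,d\pi_\theta .
\end{equation}
For the scheme, if $\cC$ has distinct facets, then $M_j^\pm$ is $\rho_\theta/\|\Pi a_j\|$ times the surface measure on $F_j^\pm$ when this set is a facet, and is zero otherwise.
\end{lemma}

The Gibbs measures have the same limit.

\begin{lemma}\label{lem-gibbs}
Along an admissible sequence, $\Gamma_{y/\delta}\to\pi_\theta$ weakly. For the flow and $j\notin S$, the quantity $x_j^\beta(y)/\delta$ converges to the right side of (\ref{mflow}).
\end{lemma}

\subsection{The end of the proof}

The limits in Lemma~\ref{lem-id} do not depend on the subsequence. Since the moments of $z$ are bounded, its law converges to $\pi_\theta$ in $\mathcal W_1$ along every admissible sequence.

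In Theorem~\ref{thm-fixed} the sequence is admissible, with $\theta_\delta=0$. Taking $\phi=1$ in (\ref{limits}) gives (\ref{gflow}) and (\ref{gscheme}). The components in $S$ are then determined by $A(\E x-\bar x)=0$. This proves Theorem~\ref{thm-fixed}.

For Theorem~\ref{thm-main}, it suffices to show that every sequence with $\delta\to0$ and $y\in\cY$ has a subsequence along which (\ref{main1}) and (\ref{main2}) hold. Let $\hat x$ be the minimizer for $y$. Choose the subsequence so that each $\hat x_j/\delta$ converges in $[-\infty,\infty]$. Let $S$ be the set of indices with an infinite limit, and let $\bar x$ be the restriction of $\hat x$ to $S$.

If $Av=A\bar x$ and $\|v\|_{l_1}\le\|\bar x\|_{l_1}$, then $v+\hat x-\bar x$ is a minimizer for $y$, so $v=\bar x$. Thus $\bar x$ satisfies the uniqueness criterion. The subsequence is eventually admissible, with $\theta_\delta=A(\hat x-\bar x)/\delta$.

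Lemmas~\ref{lem-id} and~\ref{lem-gibbs} now give (\ref{main1}). For the flow they also show that the components of $\E x-x^\beta(y)$ outside $S$ are $o(\delta)$. This vector lies in $\ker A$, so its components in $S$ are $o(\delta)$ too, and (\ref{main2}) follows.~$\Box$

\section{Proofs of the auxiliary lemmas}\label{sec:lemmas}

\subsection{The generator and the contraction inequalities}\label{sec:contr}

We keep $\tau=1$ and write $r=y-Ax$. With $D=\nabla_z+A\nabla_x$, the generator of the flow is
\[
\cL f=\langle A^*z-\xi,\nabla_xf\rangle+\langle r,Df\rangle+\delta\,D\cdot Df .
\]
Under the invariant law, $\E\cL f=0$ for smooth $f$ whose derivatives have polynomial growth. The quadratic variation of $x_j$ is $2\delta\|a_j\|^2t$. By the occupation times formula, $x_j(t)\ne0$ for almost all $t$, so $x_j\neq0$ almost surely under the invariant law.

Let $(v,w)$ be the difference of two solutions $(x,z)$ of the flow with the same noise, and let $\chi$ be the difference of their subgradients. As in \cite{MNPR},
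\begin{equation}\label{cflow}
\frac12\frac d{dt}\big(\|v\|^2+\|w\|^2\big)=-\|Av\|^2-\langle\chi,v\rangle\le0 .
\end{equation}

For the scheme, we use a prime for the next iterate. Fix any $\bar x$ and put $e=y_k-A\bar x$. In the variables $u=(x,\zeta)$, with $\zeta=z-hAq$, one step reads
\[
x'=\eta_h\big(x+hA^*(\zeta-(1-h)Aq+e)\big),\qquad \zeta'=\zeta+he-hAq' .
\]
Let $T$ be this map with $e=0$. Substitution shows that
\begin{equation}\label{TB}
u'=T(u+Be),\qquad Be=\Big(h(1-h)\big(I-h(1-h)A^*A\big)^{-1}A^*e,\ he\Big).
\end{equation}
The difference $(v,w)$ of two states $u$ driven by the same $e$ obeys
\[
v'=v+hA^*(w-(1-h)Av)-h\chi',\qquad w'=w-hAv' .
\]
Take the inner product of the first equation with $2v'$ and square the second. We find that $\|v\|^2+\|w\|^2$ changes in one step by
\[
-\|v'-v\|^2+h(1-h)\big(\|A(v'-v)\|^2-\|Av\|^2\big)-h(1-2h)\|Av'\|^2-2h\langle\chi',v'\rangle .
\]
Since $h\|A\|^2\le1$, it follows that
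\begin{equation}\label{cscheme}
\|v'\|^2+\|w'\|^2\le\|v\|^2+\|w\|^2-h\|v'-v\|^2-h(1-2h)\|Av'\|^2-2h\langle\chi',v'\rangle .
\end{equation}

\subsection{Proof of Lemma~\ref{lem-energy}}

Every pair $(\bar x,\lambda)$ with $\lambda\in\cC$ is an equilibrium of the noiseless dynamics with data $A\bar x$. By (\ref{cflow}) and (\ref{cscheme}), that dynamics does not increase $U$. Set
\[
\cR=\sum_{j\in S}|\bar x_j|(1-s_j\xi_j)\ge0 .
\]
Condition (\ref{strict}) gives
\[
\langle\xi-A^*\lambda^*,q\rangle\ge c\sum_{j\notin S}|x_j|+\cR .
\]
So the noiseless flow decreases $V$ at a rate of at least $c(\cD+\cR)$. One application of $T$ decreases $V$ by at least $c(\cD+\cR)$, evaluated at the new state.

We use the test functions $f=V^l$, for an integer $l\ge1$, and $f=U^2V$. The noiseless dynamics decreases them by at least $cV^{l-1}(\cD+\cR)$ and $cU^2\cD$, respectively, in the same sense. The gradients of $U$ and $V$ in $(x,\zeta)$ are $1$-Lipschitz, with norms $\sqrt{2U}$ and $\sqrt{2V}$. Hence, almost everywhere,
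\[
\|\nabla V^l\|+\|\nabla^2V^l\|\le C_l(1+V^{l-1/2}),\qquad
\|\nabla(U^2V)\|+\|\nabla^2(U^2V)\|\le CU(1+V)^{3/2}.
\]

Under the invariant law, the mean decrease is balanced by the effect of $\delta\theta_\delta$ and of the noise. For the flow, the corresponding terms of $\cL f$ are bounded by $C\delta(\|\nabla f\|+\|\nabla^2f\|)$; since $U$ is only $C^{1,1}$, we mollify $f$ and pass to the limit. For the scheme, (\ref{TB}) shows that the mean decrease is at most $\E f(u+Be)-\E f(u)$. We expand this to first order with a quadratic remainder, using that $e$ is independent of $u$, $\E e=\delta\theta_\delta$, and $\E\|e\|^p\le C_p\delta^{p/2}$. In both cases we obtain
\begin{align}
\E[V^{l-1}(\cD+\cR)]&\le C_l\,\delta\,\E[1+V^{l-1/2}],\label{E1}\\
\E[U^2\cD]&\le C\delta\,\E[(U+\delta)(1+V)^{3/2}].\label{E2}
\end{align}

By (\ref{qD}) we have $\sqrt V\le C(1+\|z\|+\cD)$. So (\ref{E1}) gives
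\[
\E V^{l-1/2}\le C\,\E[V^{l-1}(1+\|z\|)]+C\delta\,\E[1+V^{l-1/2}].
\]
The moments of $z$ are bounded uniformly, by (\ref{mom}) below, and the left side is finite by Theorem~\ref{thm-erg}. Young's inequality now bounds $\E V^{l-1/2}$ for small $\delta$. Taking $l=1$ in (\ref{E1}) gives $\E(\cD+\cR)\le C\delta$. Consequently $q\to0$ in every $L^p$, and $\xi_j\to s_j$ in $L^1$ for $j\in S$, because $|\bar x_j|/\delta\to\infty$.

Next, for smooth compactly supported $\phi$ and every $j$,
\begin{equation}\label{pxi}
\E[(p_j(z)-\xi_j)\phi(z)]\to0 .
\end{equation}
For the flow this is the identity $\E\cL(q_j\phi(z))=0$, in which all other terms tend to zero. For the scheme it follows from the pointwise bound
\begin{equation}\label{point}
\|A^*z'-\xi'\|\le C(\|q\|+\|q'\|+\|e\|),
\end{equation}
which is read off from (\ref{scheme}).

By (\ref{pxi}), any weak limit of the law of $z$ has $|p_j|\le1$ almost everywhere, and $p_j=s_j$ for $j\in S$. It is therefore carried by $\cC$. Thus $U\to0$ in probability, and in every $L^p$. The last assertion now follows from (\ref{E2}).~$\Box$

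\subsection{Proof of Lemma~\ref{lem-rel}}

We first prove (\ref{R1}) for the flow. Let $f=\frac12(x_j^+)^2\phi(z)$, with $\phi$ smooth and compactly supported in $\R^m$. The identity $\E\cL f=0$ holds by mollification, because $x_j\neq0$ almost surely. We have
\begin{align*}
\cL f={}&(p_j(z)-1)x_j^+\phi+\delta\alpha_j{\bf 1}_{\{x_j>0\}}\phi\\
&+x_j^+\langle a_j,r\rangle\phi+\tfrac12(x_j^+)^2\langle r,\nabla\phi\rangle
+\delta\big(2x_j^+\langle a_j,\nabla\phi\rangle+\tfrac12(x_j^+)^2\Delta\phi\big).
\end{align*}
Since $\|r\|\le C(\sqrt U+\delta)$ and $|x_j|\le\sqrt{2U}$, the second line has expectation $o(\delta)$ by (\ref{small}). Moreover, ${\bf 1}_{\{x_j>0\}}=(1+\xi_j)/2$ almost surely. Dividing by $\delta$ and using (\ref{pxi}) gives (\ref{R1}) for $M_j^+$. The proof for $M_j^-$ is the same.

For the scheme, put $Q=\|q\|+\|q'\|+\|e\|$. When $\pm x_j'>0$ we have $\xi_j'=\pm1$. So (\ref{point}) gives, for every $\epsilon>0$,
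\[
\E\big[(x_j')^\pm\,|1\mp p_j(z')|\big]\le C\,\E[|x_j'|Q]\le C\epsilon\delta+C\,\E[Q^2;\,Q>\epsilon].
\]
By (\ref{qD}) we have $\|q\|^2\le C_\epsilon U^2\cD$ when $\|q\|>\epsilon/3$. The same holds for $q'$, and $\E\|e\|^4\le C\delta^2$. Hence the last expectation is $o(\delta)$. This proves $(1\mp p_j)M_j^\pm=0$, which is (\ref{R1}) with $\alpha_j=0$.

For (\ref{R2}) we may assume that $\psi$ has compact support. Use the test function $\psi(\Pi(z-\lambda^*))$. It does not feel the columns in $S$, because
\[
\Pi r=\delta\,\Pi\theta_\delta-\sum_{j\notin S}x_j\,\Pi a_j .
\]
For the flow, stationarity gives $\E[\langle\Pi r,\nabla\psi\rangle+\delta\Delta\psi]=0$. For the scheme, the increment of $\Pi z$ is $h\Pi(e-\sum_{j\notin S}x_ja_j)$, and $e$ has covariance $(2\delta/h)I$. Taylor's formula gives the same identity, up to an error bounded by
\[
C\,\E\Big[\sum_{j\notin S}\big(x_j^2+|x_j|\,\|e\|\big)+\|e\|^3\Big]+C\delta^2 .
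\]
This is $o(\delta)$, by (\ref{small}) and the independence of $e$ and $x$. Divide by $\delta$ and pass to the limit.~$\Box$

\subsection{Proof of Lemma~\ref{lem-id}}

If $d=0$, then $\cC=\{\lambda^*\}$ and the claim follows from (\ref{R1}). Assume that $d\ge1$.

Relation (\ref{R2}) says that $\Delta\mu=\operatorname{div}J$ on $H$, for a finite vector measure $J$ with compact support. Convolving with the fundamental solution $K$ of the Laplacian gives $\mu=\nabla K*J$. As $\nabla K$ is locally integrable, $\mu$ has a density $\rho$. In particular, $\mu$ does not charge the sets $F_j^\pm$. By (\ref{R1}),
\[
M_j^\pm=\frac{\alpha_j}2\,\frac{1\pm p_j}{1\mp p_j}\,\mu+N_j^\pm,
\]
where $N_j^\pm\ge0$ is carried by $F_j^\pm$. The function
\[
\Psi=-\log\rho_\theta={\rm const}-\langle\theta,\lambda\rangle-\sum_{j\notin S}\alpha_j\log(1-p_j^2)
\]
is convex in the interior of $\cC$. Its gradient is $\mu$-integrable, because the measures $M_j^\pm$ are finite. Now (\ref{R2}) becomes
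\begin{equation}\label{R3}
\int\big(\Delta\psi-\langle\nabla\Psi,\nabla\psi\rangle\big)\,d\mu
=\sum_{j\notin S}\sum_\pm\pm\int\langle a_j,\nabla\psi\rangle\,dN_j^\pm .
\end{equation}

We use the theorems of Brenier and McCann \cite[Theorems 2.12 and 4.8]{V}. For the two absolutely continuous probability measures $\mu$ and $\pi_\theta$ on $\cC$, they provide a convex function $\varphi$ on $H$, with gradient in $\cC$, such that $\nabla\varphi$ maps $\mu$ to $\pi_\theta$ and
\begin{equation}\label{MA}
\rho=\rho_\theta(\nabla\varphi)\det\nabla^2\varphi\qquad\mu\hbox{-almost everywhere}.
\end{equation}
Here $\nabla^2\varphi$ is the absolutely continuous part of the Hessian.

Let $\varphi_\epsilon$ be a mollification of $\varphi$, and take $\psi=\frac12\|\lambda\|^2-\varphi_\epsilon$ in (\ref{R3}). Since $\nabla\varphi_\epsilon\in\cC$, we have $\pm\langle a_j,\lambda-\nabla\varphi_\epsilon\rangle\ge0$ on $F_j^\pm$. So the right side of (\ref{R3}) is nonnegative. The functions $\Delta\varphi_\epsilon$ are nonnegative, and their lower limit is at least $\operatorname{tr}\nabla^2\varphi$ almost everywhere. Fatou's lemma and dominated convergence give
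\begin{equation}\label{ineq}
\int\big(\operatorname{tr}\nabla^2\varphi-d+\langle\nabla\Psi,\lambda-\nabla\varphi\rangle\big)\,d\mu\le0 .
\end{equation}
On the other hand, (\ref{MA}), the convexity of $\Psi$ and the inequality $\log t\le t-1$ yield, as in \cite{CE},
\[
\log\frac\rho{\rho_\theta}=\Psi(\lambda)-\Psi(\nabla\varphi)+\log\det\nabla^2\varphi
\le\langle\nabla\Psi,\lambda-\nabla\varphi\rangle+\operatorname{tr}\nabla^2\varphi-d .
\]
By (\ref{ineq}), the relative entropy of $\mu$ with respect to $\pi_\theta$ is nonpositive. Hence $\mu=\pi_\theta$.

It remains to find $N_j^\pm$. By the divergence theorem, (\ref{R3}) now reads
\begin{equation}\label{R4}
\int_{\partial\cC}\rho_\theta\,\partial_\nu\psi\,dS=\sum_{j\notin S}\sum_\pm\pm\int\langle a_j,\nabla\psi\rangle\,dN_j^\pm ,
\end{equation}
where $\nu$ is the outer normal. For the flow, $\rho_\theta=0$ on $\partial\cC$. The choice $\psi=\frac12\|\lambda-\lambda^*\|^2$ gives
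\[
\sum_{j\notin S}\sum_\pm(1\mp p_j(\lambda^*))\,N_j^\pm(\cC)=0 .
\]
By (\ref{strict}), all $N_j^\pm$ vanish, and (\ref{mflow}) follows.

For the scheme, $M_j^\pm=N_j^\pm$. Let $F_j^\pm$ be a facet. Since the facets are distinct, no other set $F_i^+$ or $F_i^-$ meets its relative interior. Take $\psi=(\pm p_j-1)\phi$ in (\ref{R4}), with $\phi$ supported near a point of that interior. This gives $N_j^\pm=\rho_\theta\,dS/\|\Pi a_j\|$ there. These parts of the measures already account for the whole left side of (\ref{R4}). The remaining parts vanish by the choice $\psi=\frac12\|\lambda-\lambda^*\|^2$, as before.~$\Box$

\subsection{Proof of Lemma~\ref{lem-gibbs}}

The variables $t_i=1-s_ip_i(\lambda)$, $i\in S$, and $w=\Pi(\lambda-\lambda^*)$ are affine coordinates on $\R^m$. In them, the density of $\Gamma_{y/\delta}$ is proportional to
\[
G_\delta(t,w)\prod_{i\in S}k_i(t_i),\qquad
G_\delta=e^{\langle\theta_\delta,\lambda\rangle}\prod_{j\notin S}(1-p_j^2)^{\alpha_j}{\bf 1}_{\{|p_j|<1\}},
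\]
where $k_i$ is the probability density on $(0,2)$ proportional to $(t(2-t))^{\alpha_i}e^{-|\bar x_i|t/\delta}$. For each $c>0$, we have $k_i\to0$ uniformly on $[c,2)$.

For $t\in[0,2]^S$, the functions $G_\delta(t,\cdot)$ are uniformly bounded and supported in a fixed ball. As $t\to0$ and $\delta\to0$, they converge almost everywhere to a positive multiple of $\rho_\theta$, by (\ref{strict}). This proves the weak convergence. It also shows that the integral of $G_\delta\prod_ik_i$ stays bounded away from zero.

For the second claim, it suffices to show that $(1-p_j^2)^{-1}$ is uniformly integrable for $j\notin S$. We bound its moment of order $1+\alpha_j/2$, which is at most
\[
C\int_P(1-p_j^2)^{\alpha_j/2-1}\prod_{i\in S}k_i(t_i)\,dt\,dw .
\]
The singularity is integrable in one variable, since $\alpha_j>0$. If $\Pi a_j\ne0$, integrate first in $w$. If $\Pi a_j=0$, then $p_j=p_j(\lambda^*)+\sum_ic_it_i$. The singular factor is bounded unless $|c_it_i|\ge c$ for some $i$. On that set $k_i$ is bounded, and we integrate first in $t_i$. In both cases the bound is uniform in $\delta$.~$\Box$

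\section{The proof of Theorem~\ref{thm-erg}}\label{sec:erg}

We take $\tau=1$ and use only the computations of Section~\ref{sec:contr}. For each continuous path $W$, a solution of (\ref{flow}) is obtained as in \cite{MNPR}. Replace $\xi$ by its Huber approximation. Since this is bounded, the Arzel\`a--Ascoli theorem gives a limit, which solves (\ref{flow}). By (\ref{cflow}), the solution is unique and depends continuously on the initial data. The flow and the scheme are therefore Feller processes.

{\bf Existence.} The pair $(r,z)$, with $r=y-Ax$, solves a linear system forced by the noise and by the bounded term $A\xi$. For each eigenvalue $s>0$ of $AA^*$, its matrix has the block
\[
L_s=\begin{pmatrix}-s&-s\\1&0\end{pmatrix}
\]
for the flow, and $I+hL_s$ for the scheme. The eigenvalues of $L_s$ have negative real parts. Those of $I+hL_s$ lie inside the unit disk, because $h<1$ and $hs\le1$. Hence, from any initial data,
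\begin{equation}\label{mom}
\limsup_{t\to\infty}\ \E\big(\|r(t)\|^p+\|z(t)\|^p\big)\le C_p ,
\end{equation}
where $C_p$ is independent of $y$ and of $\delta\le1$. For larger $\delta$ it is still finite.

The projection $x^0$ of $x$ onto $\ker A$ satisfies
\[
\frac12\frac d{dt}\|x^0\|^2=-\langle\xi,x^0\rangle\le-\|x^0\|+C\|Ax\| .
\]
For the scheme the same inequality holds with a difference quotient on the left and the new iterate on the right. Multiply by $\|x^0\|^{2l-2}$ and use Young's inequality. This bounds the time averages of $\E\|x^0\|^{2l-1}$ for every $l$. The Krylov--Bogolyubov argument now gives an invariant law with all moments, and this law obeys (\ref{mom}).

{\bf Uniqueness.} Run two solutions with the same noise. By (\ref{cflow}) or (\ref{cscheme}), their distance decreases to a random limit $\ell$. A limit point of the time averages of their joint law defines a stationary pair whose distance has the law of $\ell$. This distance is stationary and nonincreasing, so it is constant in time. We show that it is zero.

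For the flow, (\ref{cflow}) gives $Av=0$ and $\chi_jv_j=0$ for almost all $t$. Both copies of $x_j$ are nonzero for almost all $t$, so they have the same sign, and $\chi=0$. Then $\dot v=A^*w$, and $Av=0$ forces $w=0$. So $v$ is constant. If $v_j\neq0$, the component $x_j$ can never cross zero, since the two copies would then have opposite signs for a positive time.

However, from any initial state $x_j$ takes both signs with positive probability. Indeed, on $[0,1]$ the derivative of $x_j-\sigma\langle a_j,W\rangle$ is bounded in terms of the initial state and of $\max\|W\|$. With positive probability, $W$ stays in a fixed ball while $\sigma\langle a_j,W\rangle$ visits both values $\pm(|x_j(0)|+1)$ within an arbitrarily short time. Hence $v=0$.

For the scheme, (\ref{cscheme}) gives $v'=v$ and $Av=0$. Thus $\chi'=A^*w$ does not depend on the new noise. Let $b$ and $\tilde b$ be the arguments of $\eta_h$ for the two copies. Given the past, $b_j$ is a nondegenerate Gaussian variable and $\tilde b_j-b_j$ is deterministic. The number $\chi_j'$ is the difference of the projections of $b_j/h$ and $\tilde b_j/h$ onto $[-1,1]$. It is independent of the noise only if $\tilde b_j=b_j$. So $v'=0$ and $\chi'=0$, and therefore $v=0$ and $w=0$.

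Thus any two solutions with the same noise approach each other almost surely. The invariant law is unique, hence ergodic. Birkhoff's theorem for the stationary solution then gives the convergence of time averages from any initial data.

{\bf The identities.} Taking stationary expectations in the equations gives $\E r=0$ and $A^*\E z=\E\xi$. Each $x_j$ takes both signs with positive probability, so $|\E\xi_j|<1$. This proves (\ref{feas}). Finally, for any $\bar x$ with $A\bar x=y$,
\[
\cL\Big(\tfrac12\|x-\bar x\|^2+\tfrac12\|z\|^2\Big)
=-\|x\|_{l_1}+\langle\xi,\bar x\rangle-\|r\|^2+\delta(m+\|A\|_F^2).
\]
Since $\E\langle\xi,\bar x\rangle=\langle\E z,y\rangle$, taking expectations and restoring $\tau$ gives (\ref{gap}).~$\Box$

\section{Conclusions}\label{sec:concl}

When the noise is renewed at every iteration, the threshold sets an inverse temperature $2\tau/\sigma^2$, and the multiplier samples an explicit Gibbs measure. The quadratic term of the augmented Lagrangian passes the noise directly to the small components of $x$. In continuous time, this creates a logarithmic barrier. With a fixed step and a large threshold, the thresholding suppresses the barrier and leaves a reflecting wall.

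Theorem~\ref{thm-main} comes from a compactness argument and gives no rate in $\sigma/\tau$. We have not estimated the time needed to reach the stationary state. Nor have we treated the intermediate regime, in which $h\to0$ while the noise in one measurement remains comparable to $\tau$. There we expect a family of barriers that interpolates between the two found here.

\end{document}
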